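# The cost of conditional heteroscedasticity in subset selection for the AR process

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small a coefficient of a sparse autoregressive (AR) process can be and still be detected when the volatility is an unspecified predictable process. There are $n$ observations, $p\le n/3$ candidate lags and at most $q$ active lags. The standardized errors have conditional median zero and regular conditional densities. We bound only a moment of order $\nu>0$ of the series, the volatility and its reciprocal. Suppose that $\nu<1$, that the bounds defining the class are large enough, and that $q$ lies between a constant and a small multiple of $\log^2 n$. Then the minimax $\ell_1$ error and the smallest selectable signal are both $n^{-1/2}\exp\{\Theta(\sqrt q+\log\log p)\}$. Once $q$ exceeds a large multiple of $\log^2n$, uniformly consistent estimation is impossible, even for stationary, conditionally Gaussian processes with observed volatility. For $\nu>1$, symmetric errors and coefficients of bounded $\ell_1$ norm, the dependence on $q$ is only polynomial. One $\ell_0$-penalized sign estimator, computed by combinatorial search, attains all the upper bounds without knowing $q$ or $\nu$.

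**Keywords:** autoregressive process, subset selection, conditional heteroscedasticity, minimax rate, oracle property, Turán's lemma

## 1. Introduction

Subset selection for the autoregressive (AR) process asks which of $p$ candidate lags have non-zero coefficients. Na and Kwon (2018) proved oracle properties of non-convex penalized least squares for this problem, allowing conditionally heteroscedastic errors that are weakly dependent and have four moments. When their two conditioning constants are bounded, they need $p^2\ll n$ and signals much larger than $\sqrt{(\log p)/n}$. They conclude that one should try as many lags as the sample permits. This raises a question about all procedures: under conditional heteroscedasticity, how many lags does the sample permit, and how weak can they be?

Two lines of work bear on this question. The first lets the dimension grow and assumes at least a finite variance. It includes Basu and Michailidis (2015) for Gaussian series and Wu and Wu (2016) for polynomial tails. Wang and Tsay (2023) reach $2+\epsilon$ moments under mixing. Huang *et al.* (2025) allow unit roots, with at least four moments and $o(\sqrt n)$ lags. The second line allows the very heavy tails that volatility can create, but fixes the order. In that setting least squares can be inconsistent (Zhang and Ling, 2015). The self-weighted least absolute deviation (LAD) estimator of Ling (2005) remains $\sqrt n$-consistent under a fractional moment (Zhu and Ling, 2015). To our knowledge, it has not been determined how the error of this or any other estimator must grow with the number of lags under such weak conditions.

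In this paper, we show that the answer changes at the first moment. We assume errors with conditional median zero and regular conditional densities, a moment bound of order $\nu$, and $p\le n/3$. For $\nu\le1$, we construct an estimator that selects $q$ lags once the signals exceed
$$e^{C\sqrt q}\sqrt{(\log p)/n},$$
provided this quantity is at most one. No stationarity or mixing is needed. For $\nu<1$ and large $q$, we prove that the exponent $\sqrt q$ cannot be improved over the class. In particular, with a large multiple of $\log^2n$ lags, an uncorrelated-in-sign error sequence cannot be reliably distinguished from an AR process whose coefficients sum to $1/2$. For $\nu>1$, with symmetric errors and coefficients of bounded $\ell_1$ norm, the factor $e^{C\sqrt q}$ can be replaced by a power of $q$.

The proofs borrow several ideas. The estimator combines Ling's self-weighting, sign-based confidence sets (Coudin and Dufour, 2009) and a score constraint like that of the Dantzig selector (Candès and Tao, 2007). Its analysis follows the small-ball method (Mendelson, 2015; Simchowitz *et al.*, 2018). We obtain the small-ball bound from a volume argument and the complete Turán lemma of Nazarov (2000). The lower bound uses the filters that Güntürk (2003) designed for one-bit quantization. It also uses the fact that multiplicative noise can stabilize an unstable recursion (Borkovec and Klüppelberg, 2001).

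Section 2 defines the estimator and Section 3 states the results. Section 4 gives two examples, including the process behind the lower bound. Section 5 concludes, and the proofs are in the Appendix.

## 2. Non-convex penalized sign estimation for the AR process

We observe $y_1,\dots,y_n$ from
$$y_t=\sum_{j=1}^p\beta_jy_{t-j}+\varepsilon_t,\qquad t=1,\dots,n,\tag{2.1}$$
where $p\le n/3$ throughout. The series is adapted to a filtration $\{\mathcal F_t\}$, and the unobserved initial values are arbitrary and $\mathcal F_0$-measurable. Let $\mathcal S_F=\{1,\dots,p\}$ and $\mathcal S_T=\{j:\beta_j\ne0\}$, and let $q\ge1$ be an upper bound on $|\mathcal S_T|$.

For $t\in I=\{p+1,\dots,n\}$, put $\mathbf x_t=(y_{t-1},\dots,y_{t-p})^T$ and $e_t(\mathbf b)=y_t-\mathbf x_t^T\mathbf b$. For a non-empty $\mathcal A\subset\mathcal S_F$, define
$$w_t(\mathcal A)=1\Big/\max\Big\{1,\max_{j\in\mathcal A}|y_{t-j}|\Big\}.$$
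Fix a level $\alpha\in(0,1)$ and put $\ell=\log(4p/\alpha)$. We call $\mathbf b$ *balanced on* $\mathcal A$ if there are $s_t\in[-1,1]$ with $s_te_t(\mathbf b)=|e_t(\mathbf b)|$ such that
$$\max_{j\in\mathcal A}\Big|\sum_{t\in I}w_t(\mathcal A)\,y_{t-j}\,s_t\Big|\le\sqrt{2n|\mathcal A|\ell}.\tag{2.2}$$
Thus $s_t$ is the sign of the residual whenever the residual is non-zero. Our estimator is any measurable choice of
$$\hat{\boldsymbol\beta}\in\arg\min\{\|\mathbf b\|_0:\ \mathbf b\text{ is balanced on every non-empty }\mathcal A\subset\mathcal S_F\},\tag{2.3}$$
with $\hat{\boldsymbol\beta}=\mathbf 0$ if there is no such vector. Its support is denoted by $\hat{\mathcal S}$. The only input to (2.3) besides the data and $p$ is $\alpha$.

We also use the self-weighted LAD estimator
$$\tilde{\boldsymbol\beta}^{\mathcal A}\in\arg\min_{\operatorname{supp}\mathbf b\subset\mathcal A}\ \sum_{t\in I}w_t(\mathcal A)|e_t(\mathbf b)|,\tag{2.4}$$
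with a fixed rule for ties and $\tilde{\boldsymbol\beta}^{\emptyset}=\mathbf 0$. By the subgradient condition, it is balanced on $\mathcal A$. The oracle estimator is $\hat{\boldsymbol\beta}^o=\tilde{\boldsymbol\beta}^{\mathcal S_T}$.

## 3. Theoretical properties

### 3.1. Model assumptions

We use the following conditions, where $\nu>0$ and $L\ge1$.

**(E1)** $\varepsilon_t=\sigma_t\eta_t$, where $\sigma_t>0$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the variable $\eta_t$ has median zero and a density that is at most $L$ on $\mathbb R$ and at least $1/L$ on $[-1,1]$.

**(E2)** $E(|y_t|^\nu+\sigma_t^\nu+\sigma_t^{-\nu})\le K_0$ for $1\le t\le n$.

**(E3)** The conditional densities in (E1) are symmetric, and $\|\boldsymbol\beta\|_1\le M$.

The volatility may depend on the past and on hidden variables in any way. Conditionally Gaussian errors satisfy (E1) with $L=5$. Condition (E2) enters the upper bounds only through the event
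$$\mathcal G=\Big\{\sum_{t=1}^n\big(|y_t|^\nu+\sigma_t^\nu+\sigma_t^{-\nu}\big)\le Kn\Big\},$$
where $K\ge1$ is arbitrary. Under (E2), $\mathbf P(\mathcal G^c)\le K_0/K$.

### 3.2. Oracle properties

**Theorem 1.** *(Upper bound) Assume (E1). If $\nu>1$, assume also (E3). Put*
$$r_n=\begin{cases}e^{C\sqrt q}\sqrt{\ell/n},&0<\nu\le1,\\[2pt] Cq^{6\nu/(\nu-1)}\sqrt{\ell/n},&\nu>1,\end{cases}$$
*where $C$ is a sufficiently large constant that depends only on $\nu,K,L$ and, for $\nu>1$, on $M$. If $r_n\le1$, then the following hold together with probability at least $1-3\alpha-\mathbf P(\mathcal G^c)$.*

*(a) $|\hat{\mathcal S}|\le|\mathcal S_T|$ and $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_1\le r_n$.*

*(b) $\|\tilde{\boldsymbol\beta}^{\mathcal A}-\boldsymbol\beta\|_1\le r_n$ for every $\mathcal A\supset\mathcal S_T$ with $|\mathcal A|\le2q$.*

*(c) If $\min_{j\in\mathcal S_T}|\beta_j|>r_n$, then $\hat{\mathcal S}=\mathcal S_T$ and hence $\tilde{\boldsymbol\beta}^{\hat{\mathcal S}}=\hat{\boldsymbol\beta}^o$.*

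**Remark 1.** For bounded $q$, the signal condition has the Gaussian order $\sqrt{(\log p)/n}$ for every $\nu>0$ and every $p\le n/3$. Theorem 1 does not contain the results of Na and Kwon (2018), since (E1) replaces their zero conditional mean by a zero conditional median and a density condition.

### 3.3. Minimax lower bounds

The next theorem shows that the factor $e^{C\sqrt q}$ belongs to the problem and not to the estimator.

**Theorem 2.** *(Lower bound) Let $0<\nu<1$. There are positive constants $c,K_\nu,q_0$, depending only on $\nu$, such that the following holds for $q_0\le q\le p\le n/3$. Each of (a) and (b) below is realized by a pair of strictly stationary and ergodic processes (2.1) with these properties:*

- *the errors are conditionally Gaussian with $\sigma_t\ge1$, and (E2) holds with $K_0=K_\nu$;*
- *the coefficient vectors $\boldsymbol\beta^0,\boldsymbol\beta^1$ are supported in $\{1,\dots,q\}$ and have $\ell_1$ norm at most $1/2$;*
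- *the two laws of $(y_t,\sigma_t)_{1\le t\le n}$ are within total variation distance $1/4$.*

*(a) $\boldsymbol\beta^0=\mathbf 0$, and $\boldsymbol\beta^1$ has non-negative entries with sum $r_{\rm a}=\min\{e^{c\sqrt q}/\sqrt n,\ 1/2\}$.*

*(b) The supports of $\boldsymbol\beta^0$ and $\boldsymbol\beta^1$ differ, and every non-zero entry of either vector is at least $r_{\rm b}=\min\{e^{c\sqrt q}/\sqrt n,\ (\log n)^{-3}\}$.*

Let $\mathcal P$ be the class of models with $|\mathcal S_T|\le q$ that satisfy (E1)–(E3) with $M=1/2$. We define two minimax quantities.

- $r^*_{\rm est}$ is the infimum of those $r$ for which some estimator has $\ell_1$ error at most $r$ with probability at least $2/3$, throughout $\mathcal P$.
- $r^*_{\rm sel}$ is the infimum of those $r$ for which some procedure returns $\mathcal S_T$ with probability at least $2/3$, for all models in $\mathcal P$ with $\min_{j\in\mathcal S_T}|\beta_j|\ge r$.

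**Corollary 1.** *Let $r^*$ denote either quantity. The positive constants below depend only on $\nu,K_0,L$.*

*(i) Let $\nu<1$, $K_0\ge K_\nu$, $L\ge5$ and $q_1\le q\le p\le n/3$. If $q\le c_1\log^2n$, then*
$$\frac{c_2\max\{e^{c_2\sqrt q},\sqrt{\log p}\}}{\sqrt n}\le r^*\le e^{C_1\sqrt q}\sqrt{\frac{\log p}n}.\tag{3.1}$$
*Consequently, $\log(\sqrt n\,r^*)\asymp\sqrt q+\log\log p$. If $q\ge C_2\log^2n$, then $r^*_{\rm est}\ge1/4$ and $r^*_{\rm sel}\ge(\log n)^{-3}$.*

*(ii) Let $\nu>1$ and $2\le p\le n/3$. Then $r^*\le C_3q^{6\nu/(\nu-1)}\sqrt{(\log p)/n}$ whenever this bound is at most one.*

**Remark 2.** Taking $q=p$ gives the ordinary AR($p$) model. For $\nu<1$, under the conditions of Corollary 1(i), its minimax error is $e^{\Theta(\sqrt p)}/\sqrt n$ up to orders $p\asymp\log^2n$, and it is bounded away from zero beyond them. By Theorem 1(b), the single linear program (2.4) with $\mathcal A=\mathcal S_F$ attains this rate. For $\nu>1$, the order may be a power of $n$.

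## 4. Examples

**Example 1.** Let the errors follow a fixed, strictly stationary GARCH or integrated GARCH model with a positive intercept. Suppose that its innovations have finite variance and satisfy (E1). Then $E\sigma_t^\nu$ and $E|\varepsilon_t|^\nu$ are finite for some $\nu\in(0,1)$ (Berkes *et al.*, 2003, Lemma 2.3).

Let $y_t=\sum_{i\ge0}\psi_i\varepsilon_{t-i}$, where the coefficients may change with $n$ but $\sum_i|\psi_i|^\nu$ stays bounded. We have $|y_t|^\nu\le\sum_i|\psi_i|^\nu|\varepsilon_{t-i}|^\nu$, so the $L^1$ ergodic theorem gives $\mathbf P(\mathcal G)\to1$ for a fixed $K$. Take $p\to\infty$ and $\alpha=1/p$. Under the conditions on $r_n$ and the signals in Theorem 1, the oracle property then holds with probability tending to one.

**Example 2.** This is the process behind Theorem 2. For integers $\Lambda\ge1$ and $m\ge2$, put $k_i=1+\Lambda i^2$ for $0\le i<m$, and $J=26\Lambda m$. Define
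$$\lambda_i=\prod_{l\ne i}\frac{k_l}{k_l-k_i},\qquad H(z)=\sum_{i=0}^{m-1}\lambda_iz^{k_i},\qquad D=1-H,\qquad g(z)=z\Big(\frac1J\sum_{i=0}^{J-1}z^i\Big)^m.\tag{4.1}$$
The polynomial $D$ is Güntürk's filter. The coefficients of $g$ are non-negative and sum to one, and its degree is $Q\le26\Lambda m^2$.

Identify a coefficient vector with its polynomial, so that $\beta^0(z)=\sum_j\beta^0_jz^j$. Let $B$ be the backshift operator and $\kappa=2^{m/2}$. With independent standard normal variables $\xi_t,\xi_t',\xi_t''$, consider
$$W_t=\xi_t+(1+\zeta\xi_t')H(B)W_t+\beta^0(B)D(B)W_t+\kappa(\xi_t''+\theta)\,g(B)D(B)W_t.\tag{4.2}$$
Let $\mathcal F_t$ be generated by the three noises up to time $t$. Then $y_t=D(B)W_t$ satisfies (2.1) with conditionally Gaussian errors and
$$\beta(z)=\beta^0(z)+\theta\kappa g(z),\qquad \sigma_t^2=1+\{\zeta H(B)W_t\}^2+\{\kappa g(B)D(B)W_t\}^2.\tag{4.3}$$

The polynomial $D$ has a zero of order $m$ at $1$, so $W_t$ is an $m$-fold integrated version of $y_t$. The noise $\zeta\xi_t'$ nevertheless keeps $W_t$ stationary. As a result, the low-pass filter $g$ almost annihilates $y_t$. A change of size $\theta2^{m/2}$ in the coefficients then amounts to a shift of only $\theta$ in the hidden noise $\xi_t''$, and it involves only $O(m^2)$ lags.

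## 5. Concluding remarks

Under a moment bound of order below one, the worst-case cost of an additional candidate lag is logarithmic, while $q$ active lags cost $e^{\Theta(\sqrt q)}$. One may therefore search among $n/3$ lags, but in the worst case one can estimate only about $\log^2n$ of them. With symmetric errors and bounded coefficients, any moment of order above one removes this barrier.

Several questions remain. At $\nu=1$ we have only the upper bound, and the exponent $6\nu/(\nu-1)$ is not optimized. We do not know whether the factors $e^{\Theta(\sqrt q)}$ and $\sqrt{\log p}$ in (3.1) truly multiply. Finally, (2.3) is a combinatorial problem, and we do not know whether a polynomial-time method attains its rate when $p\gg q$.

## Appendix

Let $\mu$ be the uniform probability measure on the unit circle. We identify $\mathbf v\in\mathbb R^p$ with $v(z)=\sum_jv_jz^j$. We use the following case of the theorem of Nazarov (2000).

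*There is an absolute constant $A\ge1$ such that, for every trigonometric polynomial $v$ with at most $k$ non-zero coefficients and every measurable set $E$ with $\mu(E)\ge1/2$,*
$$\Big(\int|v|^2d\mu\Big)^{1/2}\le e^{Ak(1-\mu(E))}\Big(\int_E|v|^2d\mu\Big)^{1/2}.\tag{A.1}$$

A *$k$-direction* is a pair $(\mathcal A,\mathbf v)$ with $|\mathcal A|\le k$, $\operatorname{supp}\mathbf v\subset\mathcal A$ and $\|\mathbf v\|_1=1$. For $\tau\in(0,1]$ and $t\in I$, define the $\mathcal F_{t-1}$-measurable indicator
$$G_t=1\{w_t(\mathcal A)\ge\tau,\ \sigma_t\le1/\tau,\ |\mathbf x_t^T\mathbf v|\ge\tau\}.$$
On $\mathcal G$, Markov's inequality gives
$$\#\{t\in I:w_t(\mathcal A)<\tau\text{ or }\sigma_t>1/\tau\}\le kK\tau^\nu n.\tag{A.2}$$

The first lemma reduces Theorem 1 to a lower bound on $\sum_tG_t$.

**Lemma 1.** *Assume (E1). Let $\mathcal E$ be an event such that, for every $k$-direction,*
$$\mathbf P\Big(\mathcal E\cap\Big\{\sum_{t\in I}G_t<\tau n\Big\}\Big)\le e^{-n}.\tag{A.3}$$
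*Suppose that $r=24L\tau^{-5}\sqrt{k\ell/n}\le1$. Then the following hold with probability at least $1-2\alpha-\mathbf P(\mathcal E^c)$.*

*(i) $\boldsymbol\beta$ is balanced on every non-empty set.*

*(ii) If $|\mathcal A|\le k$, $\mathbf b$ is balanced on $\mathcal A$ and $\operatorname{supp}(\mathbf b-\boldsymbol\beta)\subset\mathcal A$, then $\|\mathbf b-\boldsymbol\beta\|_1\le r$.*

**Proof:** For $j\in\mathcal A$, the variables $w_t(\mathcal A)y_{t-j}\operatorname{sgn}\varepsilon_t$ are martingale differences bounded by one. By Azuma's inequality, (2.2) with $s_t=\operatorname{sgn}\varepsilon_t$ fails for some $\mathcal A$ with probability at most
$$\sum_{i\ge1}\binom pi2ie^{-i\ell}\le\frac\alpha2e^{\alpha/4}\le\alpha.$$
This gives (i).

For each $\mathcal A$ with $|\mathcal A|\le k$, take a $\tau^2/2$-net, in the $\ell_1$ norm, of the unit $\ell_1$ sphere of vectors supported in $\mathcal A$. The nets can be chosen so that they give at most $(5p/\tau^2)^k$ directions in total. For one such direction, put
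$$U_t=G_t\,1\{0<\varepsilon_t\operatorname{sgn}(\mathbf x_t^T\mathbf v)<r\tau/2\},\qquad\gamma=r\tau^2/(2L).$$
By (E1), $E(U_t\mid\mathcal F_{t-1})\ge\gamma G_t$. Hence $E\exp\{-\sum U_t+(1-e^{-1})\gamma\sum G_t\}\le1$, and
$$\mathbf P\Big(\sum G_t\ge\tau n,\ \sum U_t\le\gamma\tau n/4\Big)\le e^{-\gamma\tau n/3}.$$
Since $r\le1$, we have $n\ge576k\ell$, and therefore
$$\gamma\tau n/3=4\tau^{-2}\sqrt{nk\ell}\ge96\tau^{-2}k\ell\ge\log\{2(5p/\tau^2)^k/\alpha\}.$$
Also $e^{-n}\le e^{-\gamma\tau n/3}$. So, outside an event of probability $\alpha+\mathbf P(\mathcal E^c)$, we have $\sum U_t>\gamma\tau n/4$ for all directions in the nets.

Suppose that $\mathbf b=\boldsymbol\beta+r'\mathbf h$ violates (ii), where $r'>r$ and $\|\mathbf h\|_1=1$. Let $s_t$ be its signs in (2.2), and choose $\mathbf v$ in the net for $\mathcal A$ with $\|\mathbf h-\mathbf v\|_1\le\tau^2/2$. Applying (2.2) to both $\boldsymbol\beta$ and $\mathbf b$ gives
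$$\sum_{t\in I}w_t(\mathcal A)\,\mathbf x_t^T\mathbf h\,(\operatorname{sgn}\varepsilon_t-s_t)\le2\sqrt{2nk\ell}.$$
Every term is non-negative, because $e_t(\mathbf b)=\varepsilon_t-r'\mathbf x_t^T\mathbf h$ and the sign is monotone.

If $U_t=1$, then $|\mathbf x_t^T(\mathbf h-\mathbf v)|\le\tau/2$. So $\mathbf x_t^T\mathbf h$ has the sign of $\varepsilon_t$ and modulus at least $\tau/2$, and $e_t(\mathbf b)$ has the opposite sign. The corresponding term is thus at least $\tau^2$. The sum exceeds $\gamma\tau^3n/4=3\sqrt{nk\ell}$, which is a contradiction. □

The next lemma says that, whatever the volatility, the series and a filtered version of it cannot both be small.

**Lemma 2.** *Assume (E1). For each $\mathbf h\in\mathbb R^p$, with probability at least $1-e^{-n}$,*
$$2\sum_{t\in I}\log(1+|\mathbf x_t^T\mathbf h|)+\sum_{t=1}^n\{2\log(1+|y_t|)-\log\sigma_t\}\ge\frac n3\int\log(1+|h|^2)\,d\mu-n\log(4eL).$$

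**Proof:** Let $\mathbf y=(y_1,\dots,y_n)^T$, and let $\mathbf H$ be the $(n-p)\times n$ matrix with $\mathbf H\mathbf y=(\mathbf x_t^T\mathbf h)_{t\in I}$. The matrix $\mathbf I+\mathbf H\mathbf H^T$ is the covariance matrix of $n-p$ consecutive values of a stationary process with spectral measure $(1+|h|^2)d\mu$.

Its determinant is a product of $n-p$ finite-past prediction variances. By Kolmogorov's formula (Brockwell and Davis, 2006, Theorem 5.8.1), each of these is at least $\exp\int\log(1+|h|^2)d\mu$. Since $n-p\ge2n/3$,
$$\log\det(\mathbf I+\mathbf H^T\mathbf H)=\log\det(\mathbf I+\mathbf H\mathbf H^T)\ge\frac{2n}3\int\log(1+|h|^2)\,d\mu.\tag{A.4}$$

Stack the $n\times n$ identity matrix on top of $\mathbf H$. By the Cauchy–Binet formula, $\det(\mathbf I+\mathbf H^T\mathbf H)$ is the sum of the squares of the $n\times n$ minors of this stacked matrix, and there are at most $4^n$ of them. Some $n$ rows therefore form a non-random matrix $\mathbf R$ with
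$$|\det\mathbf R|\ge2^{-n}\det(\mathbf I+\mathbf H^T\mathbf H)^{1/2}.$$
The function
$$f(\mathbf y)=|\det\mathbf R|\prod_{i=1}^n\frac1{2\{1+|(\mathbf R\mathbf y)_i|\}^2}$$
is a probability density on $\mathbb R^n$.

Given $\mathcal F_{t-1}$, the density of $y_t$ is at most $L/\sigma_t$. Integrating out $y_n,\dots,y_1$ in turn gives $E\{f(\mathbf y)\prod_t\sigma_t\}\le L^n$. By Markov's inequality, $\log f(\mathbf y)+\sum_t\log\sigma_t\le n\log(eL)$ with probability at least $1-e^{-n}$.

The entries of $\mathbf R\mathbf y$ form a subfamily of the $y_t$ and the $\mathbf x_t^T\mathbf h$. Adding the missing non-negative terms and using (A.4) proves the claim. □

**Lemma 3.** *Assume (E1) and $0<\nu\le1$. There is $C'=C'(\nu,K,L)$ such that (A.3) holds for every $k\ge1$, with $\mathcal E=\mathcal G$ and $\tau=e^{-C'\sqrt k}$.*

**Proof:** Fix a $k$-direction and write $u_t=\mathbf x_t^T\mathbf v$. Put
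$$a_1=\max\{A,\ 3(4+2K/\nu+\log(4eL))\},\qquad a=a_1\sqrt k,\qquad\delta=e^{-2a}/\sqrt k.$$
Let $F=\{z:|v(z)|>e^{-a}\|\mathbf v\|_2\}$. If $\mu(F)\le1/2$, then (A.1) with $E=F^c$ gives $Ak\mu(F)\ge a$. In all cases, therefore, $\mu(F)\ge\min\{1/2,\ a/(Ak)\}$. Since $\|\mathbf v\|_2\ge k^{-1/2}$, we have $|v|/\delta\ge e^a$ on $F$. It follows that
$$\int\log(1+|v/\delta|^2)\,d\mu\ge2a\mu(F)\ge\min\{a,\ 2a^2/(Ak)\}\ge a_1.$$

We use the inequality $\log(1+x)\le x^s/s$, valid for $x\ge0$ and $0<s\le1$. On $\mathcal G$, it bounds the second sum in Lemma 2 by $2Kn/\nu$. Apply that lemma with $\mathbf h=\mathbf v/\delta$. On $\mathcal G$, outside an event of probability $e^{-n}$, we obtain
$$\sum_{t\in I}\log(1+|u_t|/\delta)\ge2n.$$
The indices with $|u_t|\le\delta$ contribute at most $n$ to this sum.

Let $n_1$ be the number of the other indices. We have
$$\log(1+|u_t|/\delta)\le\log(1/\delta)+\log(1+|u_t|)\le3a_1\sqrt k+(2/\nu)|u_t|^{\nu/2},$$
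and $\sum_t|u_t|^\nu\le kKn$ on $\mathcal G$. By the Cauchy–Schwarz inequality,
$$n^2\le n_1\sum_{t\in I}\log^2(1+|u_t|/\delta)\le n_1a_2kn,\qquad a_2=18a_1^2+8K/\nu^2.$$
Thus $n_1\ge n/(a_2k)$. For $C'$ large enough and all $k\ge1$, we have $\tau\le\delta$ and $\tau+kK\tau^\nu\le1/(a_2k)$. Then (A.2) gives $\sum G_t\ge\tau n$. □

**Lemma 4.** *Assume (E1), (E3) and $\nu>1$. There is $c'=c'(\nu,K,L,M)\in(0,1)$ with the following property. If $k^{\nu/(\nu-1)}\sqrt{\ell/n}\le c'$, then (A.3) holds with $\tau=c'k^{-\nu/(\nu-1)}$ and an event $\mathcal E$ satisfying $\mathbf P(\mathcal E^c)\le\mathbf P(\mathcal G^c)+\alpha$.*

**Proof:** Let $I'=\{2p+1,\dots,n\}$, so that $|I'|\ge n/3$. Let $\bar\varepsilon_t$ be $\varepsilon_t$ clipped to $[-R,R]$, where $R$ is chosen below. Define $\mathcal E$ as the part of $\mathcal G$ on which
$$\#\{1\le t\le n:|\eta_t|\le1/(48L)\}\le\frac n{12},\qquad\max_{j\ne l}\Big|\sum_{t\in I'}\operatorname{sgn}(\varepsilon_{t-j})\,\bar\varepsilon_{t-l}\Big|\le2R\sqrt{n\ell}.$$
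Each event counted on the left has conditional probability at most $1/24$. By symmetry, each sum on the right is a martingale with increments bounded by $R$. By the Azuma–Hoeffding inequality, the two requirements fail with probability at most $e^{-n/288}+2p^2e^{-2\ell}$. This is at most $\alpha$ for small $c'$.

We now work on $\mathcal E$. At most $n/12$ indices have $\sigma_t<(12K)^{-1/\nu}$. Hence $\sum_{t\in I'}|\varepsilon_{t-j}|\ge a_3n$ for every $j$, with a constant $a_3>0$. Minkowski's inequality gives $\sum_{t\in I}|\varepsilon_t|^\nu\le(1+M)^\nu Kn$.

Fix a $k$-direction, put $u_t=\mathbf x_t^T\mathbf v$, and choose $j$ with $|v_j|\ge1/k$. For $t\in I'$,
$$u_t-\sum_i\beta_iu_{t-i}=\sum_lv_l\varepsilon_{t-l}.$$
Multiplying by $\operatorname{sgn}(v_j\varepsilon_{t-j})$ and summing gives
$$(1+M)\sum_{t\in I}|u_t|\ge\frac{a_3n}k-2R\sqrt{n\ell}-R^{1-\nu}(1+M)^\nu Kn.$$
Take $R$ to be a large constant multiple of $k^{1/(\nu-1)}$, and then take $c'$ small. Both subtracted terms are then at most $a_3n/(4k)$, so $\sum|u_t|\ge2a_4n/k$ for a constant $a_4>0$.

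By convexity, $\sum|u_t|^\nu\le Kn$. Let $n_1$ count the indices with $|u_t|\ge a_4/k$. Hölder's inequality gives $a_4n/k\le n_1^{1-1/\nu}(Kn)^{1/\nu}$, so $n_1\ge a_5k^{-\nu/(\nu-1)}n$ for a constant $a_5>0$.

For small $c'$, we have $\tau\le a_4/k$ and $\tau+kK\tau^\nu\le a_5k^{-\nu/(\nu-1)}$. By (A.2), $\sum G_t\ge\tau n$ everywhere on $\mathcal E$. □

**Proof of Theorem 1:** Apply Lemma 1 with $k=2q$, using Lemma 3 if $\nu\le1$ and Lemma 4 if $\nu>1$. For $C$ large enough, we have $r\le r_n\le1$, and in the second case the hypothesis of Lemma 4 follows from $r_n\le1$.

On the event of Lemma 1, $\boldsymbol\beta$ is feasible in (2.3). Hence $|\hat{\mathcal S}|\le|\mathcal S_T|$, and $\hat{\boldsymbol\beta}-\boldsymbol\beta$ has at most $2q$ non-zero entries. Lemma 1(ii) gives (a). It also gives (b), because $\tilde{\boldsymbol\beta}^{\mathcal A}$ is balanced on $\mathcal A$. Under the signal condition, (a) forces $\hat{\mathcal S}\supset\mathcal S_T$, and comparing cardinalities proves (c). □

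We turn to the lower bound. For a polynomial $P$, write $\|P\|_\nu^\nu=\sum_j|P_j|^\nu$. For $\nu\le1$, this quantity is subadditive and submultiplicative.

**Lemma 5.** *Let $3/4\le\nu<1$ and $0<\epsilon\le1$. There is $\Lambda=\Lambda(\nu,\epsilon)$ such that, for every $m\ge2$, the polynomials in (4.1) satisfy $\|H\|_\nu^\nu\le1+\epsilon$, and every coefficient of $gD$ has modulus at most $4\cdot2^{-m}$.*

**Proof:** First, $\lambda_0=\prod_{l=1}^{m-1}\{1+1/(\Lambda l^2)\}\le e^{2/\Lambda}$. For $i\ge1$,
$$|\lambda_i|\le\frac{\lambda_0}{\Lambda i^2}\prod_{\substack{1\le l<m\\ l\ne i}}\frac{l^2}{|l^2-i^2|}=\frac{\lambda_0}{\Lambda i^2}\cdot\frac{2\{(m-1)!\}^2}{(m-1-i)!\,(m-1+i)!}\le\frac{2e^{2/\Lambda}}{\Lambda i^2}.$$
Since $2\nu>1$, the first claim holds for large $\Lambda$, uniformly in $m$. It implies $|D|\le1+2^{4/3}\le4$ on the unit circle.

The $\lambda_i$ are the values at $0$ of the Lagrange basis polynomials for the nodes $k_i$. Thus $D(e^{\mathrm i\omega})$ is the error at $0$ of the polynomial that interpolates $x\mapsto e^{\mathrm i\omega x}$ at these nodes. The Hermite–Genocchi formula gives
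$$|D(e^{\mathrm i\omega})|\le\frac{|\omega|^m}{m!}\prod_ik_i\le(2\Lambda m|\omega|)^m.$$

If $|\omega|\le1/(4\Lambda m)$, then $|D|\le2^{-m}$ and $|g|\le1$. If $1/(4\Lambda m)\le|\omega|\le\pi$, then
$$|g(e^{\mathrm i\omega})|\le\{\pi/(J|\omega|)\}^m\le(4\pi/26)^m\le2^{-m}.$$
Hence $|gD|\le4\cdot2^{-m}$ on the whole circle, and the same bound holds for its coefficients. □

**Proof of Theorem 2:** Since $x^\nu\le1+x^{3/4}$ for $\nu<3/4$, we may assume $\nu\ge3/4$. We enlarge $q_0$ as needed, which also makes $n\ge3q_0$ large.

*Choice of parameters.* For a standard normal $\xi$, Taylor expansion gives $E|1+\zeta\xi|^\nu=1-\nu(1-\nu)\zeta^2/2+o(\zeta^2)$ as $\zeta\to0$. Fix $\zeta\in(0,1]$ with $\rho_0=E|1+\zeta\xi|^\nu<1$. Choose $\epsilon\in(0,1]$ and $\rho$ with $\rho_0(1+\epsilon)<\rho<1$, and take $\Lambda$ from Lemma 5. Put
$$m=\min\big\{\lfloor\sqrt{q/(26\Lambda)}\rfloor,\ \lceil4\log_2n\rceil\big\},\qquad d=27\Lambda m^2.$$
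Then $Q\le q$ and $Q\le d=O(\log^2n)$. For small $c$ and large $q_0$, either value of $m$ gives
$$\kappa/(4Q)\ge\min\{e^{c\sqrt q},\ n\}.\tag{A.5}$$

The two processes are those of Example 2, with the same $\boldsymbol\beta^0$ and with parameters $0$ and $\theta$.

For (a), take $\boldsymbol\beta^0=\mathbf 0$ and $\theta=r_{\rm a}/\kappa$. Then $\beta^1(z)=r_{\rm a}g(z)$.

For (b), let $g_{j^*}\ge1/Q$ be the largest coefficient of $g$. Put $\beta_j^0=r_{\rm b}$ for $j\in\{1,\dots,Q\}\setminus\{j^*\}$ and $\beta_j^0=0$ otherwise, and take $\theta=r_{\rm b}/(\kappa g_{j^*})$. Then $\beta_j^1\in[r_{\rm b},2r_{\rm b}]$ for every $j\le Q$, and $2Qr_{\rm b}\le1/2$ for large $n$.

In both cases, the coefficient vectors have the stated properties, and (A.5) gives $\theta\le1/(4\sqrt n)$.

*Stationarity and moments.* Write (4.2) as $W_t=\xi_t+\sum_{j=1}^d\phi_{tj}W_{t-j}$. The vectors $(\phi_{tj})_j$ are iid and independent of $\{\xi_t\}$. For either parameter value, Lemma 5 gives
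$$\sum_jE|\phi_{tj}|^\nu\le\rho_0(1+\epsilon)+3Qr_{\rm b}^\nu+2d(4\cdot2^{-m/2})^\nu\le\rho.\tag{A.6}$$
The last step holds for large $q_0$, because $Qr_{\rm b}^\nu=O((\log n)^{-1/4})$ and $m\to\infty$ as $q_0\to\infty$.

Iterating the recursion expresses $W_t$ as a sum, over chains $t=t_0>\dots>t_i$, of the products $\phi_{t_0,t_0-t_1}\cdots\phi_{t_{i-1},t_{i-1}-t_i}\xi_{t_i}$. The factors in each product are independent, so the $\nu$th absolute moments of all terms sum to at most $\sum_i\rho^i$. The series therefore converges absolutely almost surely. It defines a stationary, ergodic and adapted solution with $E|W_t|^\nu\le1/(1-\rho)$.

We have $\|D\|_\nu^\nu\le3$, $\|H\|_\nu^\nu\le2$ and $\|\kappa gD\|_\nu^\nu\le1$. By (4.3), condition (E2) holds with $K_\nu=2+6/(1-\rho)$.

*Total variation.* Let $W^0$ and $W^\theta$ be the two stationary solutions, driven by the same noises. Since $d\le n$, the vector $(y_t,\sigma_t)_{1\le t\le n}$ is a function of $(W_t)_{-n<t\le n}$, and this function does not involve $\theta$. It suffices to compare the laws of the latter vector.

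Let $\tilde W$ equal $W^0$ up to time $-2n$ and follow the recursion with parameter $\theta$ afterwards. Up to time $n$, it is obtained from $W^0$ by adding $\theta$ to the $3n$ variables $\xi_t''$ with $-2n<t\le n$. The total variation distance between $N(\mathbf u,\mathbf I)$ and $N(\mathbf 0,\mathbf I)$ is at most $\|\mathbf u\|_2/2$. So the distance between the laws of $\tilde W$ and $W^0$ up to time $n$ is at most $\theta\sqrt{3n}/2\le\sqrt3/8$.

The difference $\Delta_t=W_t^\theta-\tilde W_t$ satisfies $\Delta_t=\sum_j\phi_{tj}\Delta_{t-j}$ for $t>-2n$. By (A.6) and induction,
$$E|\Delta_t|^\nu\le\frac2{1-\rho}\,\rho^{(t+2n)/d}.$$

Now condition on $\mathcal F_{-n}$ and on all the $\phi_{tj}$. The vectors $(W_t^\theta)_{-n<t\le n}$ and $(\tilde W_t)_{-n<t\le n}$ are then images, under the same linear map, of two shifts of the standard normal vector $(\xi_t)_{-n<t\le n}$. The two shifts differ in $\ell_1$ norm by at most
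$$V=\sum_{t=-n+1}^{-n+d}\ \sum_{j=t+n}^d|\phi_{tj}|\,|\Delta_{t-j}|.$$
The unconditional total variation distance is therefore at most
$$E\min(1,V)\le EV^\nu\le\frac{2d}{1-\rho}\,\rho^{n/d}.$$
This tends to zero because $d=O(\log^2n)$. Since $\sqrt3/8<1/4$, the proof is complete. □

**Remark 3.** If stationarity is not required, one may start (4.2) from $W_t=0$ for $t\le0$. The moment bound still follows from (A.6), and the two laws differ only by a shift of $n$ normal variables. All moments are then finite for each $n$, and the errors are square-integrable martingale differences. So the lower bound does not depend on an infinite mean. It arises because no moment above the first is bounded uniformly.

**Proof of Corollary 1:** For the upper bounds, apply Theorem 1 with $\alpha=1/18$ and $K=\max\{1,6K_0\}$. The failure probability is at most $1/3$, and $\ell\le8\log p$. In (i), take $C_1\ge c$ large and $c_1=1/(16C_1^2)$. Then $e^{C_1\sqrt q}\le n^{1/4}$, so that $r_n\le1$.

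For the lower bounds, any test between the two processes of Theorem 2 errs with probability at least $3/8$ under one of them. Hence $r^*_{\rm est}\ge r_{\rm a}/2$ and $r^*_{\rm sel}\ge r_{\rm b}$. If $q\le c_1\log^2n$ and $q_1$ is large, then $r_{\rm a}=r_{\rm b}=e^{c\sqrt q}/\sqrt n$. If $q\ge(\log n)^2/(4c^2)$, then $r_{\rm a}=1/2$ and $r_{\rm b}=(\log n)^{-3}$.

It remains to obtain the term $\sqrt{\log p}$. Consider the $p$ stationary processes $y_t=by_{t-j}+\varepsilon_t$, $j\in\mathcal S_F$, with iid standard normal errors and $b^2=(\log p)/(4n)$. They belong to $\mathcal P$. The covariance matrix $\Sigma$ of each sample has trace $n/(1-b^2)$ and determinant at least one. Its Kullback–Leibler divergence from the standard normal law is therefore
$$\tfrac12(\operatorname{tr}\Sigma-n-\log\det\Sigma)\le nb^2.$$
By Fano's inequality, any rule misidentifies $j$ with average probability at least $3/4-(\log2)/\log p$, which exceeds $1/3$ for $p\ge8$. Thus $r^*\ge b$, which completes (3.1). Taking logarithms, with $q_1$ large, gives the stated order of $\log(\sqrt n\,r^*)$. □
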